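\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Constant-Factor AoII and QAoII Scheduling for Arbitrary Source Change Times, Given a Small Capacity Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a base station that schedules $N_u$ sources with $N$ states over unreliable channels to minimize the Age of Incorrect Information (AoII), or its value at Bernoulli queries (QAoII). Index policies for this problem are computed from a separate Markov model of each source. We ask what can be guaranteed when the sources change together, in bursts, or with no statistical regularity. We let each source redraw its state, uniformly and independently, at arbitrary times fixed in advance. We give a policy that uses only the current AoII values and the query probabilities. Over every horizon, its expected cost is $O(N\varepsilon^{-8})$ times that of any policy that knows all redraw times and channel statistics but has a fraction $\varepsilon$ less capacity. The factor is large, but it does not depend on the numbers of users and channels, the channel qualities, or the query probabilities. For independent symmetric Markov sources of this form and causal competitors, it is $O(\varepsilon^{-8})$. With arbitrary redraw times the margin is necessary: against a single channel, every online policy has worst-case ratio $\Omega(\min\{1/\varepsilon,N_u^{1/3}\})$. The Whittle Index policy has no such guarantee. Even for independent Markov sources, and with any fixed number of channels, it can cost $\Omega(N_u)$ times as much as a single-channel policy.
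\end{abstract}

\section{Introduction}
Monitoring systems often have many more sensors than channels, and the changes that these sensors report are seldom spread evenly in time. One fault in a plant can invalidate many remote estimates at once. Several metrics help a scheduler decide what to send first. The Age of Information (AoI) \cite{kaul} is the age of the newest delivered sample. The Age of Incorrect Information (AoII) \cite{maatouk} is the time for which the receiver has been wrong. The AoI at Query \cite{chiariotti} counts age only when a client asks for the data. Ayik, Ceran and Uysal \cite{ayik} combined the last two into the AoII at Query (QAoII). They derived closed-form Whittle Indices (WI) \cite{whittle} for a multi-user link with symmetric Markov sources, and left performance guarantees for future work.

Index policies are the main tool for such problems. They are analyzed for AoI in \cite{kadota}, for AoII with unobserved sources in \cite{kriouile}, and for AoII with imperfect channel information in \cite{chen}. Markovian queries are treated for AoI in \cite{liu}, and general Markov sources for AoII in \cite{zanni}. Unknown parameters can be learned: \cite{unknown} obtains logarithmic regret for one source, and \cite{jonah} learns indices online. All of these works rest on a stationary model. Worst-case analysis has been applied to AoI with adversarial channels, where the competitive ratio grows with the number of users \cite{banerjee}. We know of no published multiplicative guarantee for multi-user AoII that is uniform over the number of users and their channel qualities, even for independent Markov sources.

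In job scheduling, uniform guarantees are often obtained by giving the online scheduler slightly more capacity than its competitor \cite{kp}. Edmonds and Pruhs \cite{laps} showed that sharing the processor among the latest arrivals works in this sense, and the idea was carried to broadcast scheduling in \cite{bkn}. The closest results to ours are those of Gupta et al.\ \cite{gupta} and of Edmonds, Im and Moseley \cite{eim}. They weight the shares by age to control norms of the flow time, and \cite{eim} needs only speed $1+\varepsilon$. In those models service is deterministic. On an unreliable link, failed attempts leave no progress, and two policies may need very different numbers of attempts for the same error. An error may also vanish by itself, and a delivered packet may already be out of date.

The index of \cite{ayik} describes each source separately, so it cannot see whether errors arrive together. In this paper, we ask whether AoII and QAoII can be scheduled well with no model at all of when the sources change. We keep the new source values uniform and independent, and we let the change times be arbitrary. We adapt the age-weighted sharing rule of \cite{gupta,eim}, and we prove that any fixed capacity margin makes it constant-factor competitive, for fixed $N$, against a policy that knows all change times in advance (Theorem~\ref{thm:main}). The main new step compares the random service of two policies over time windows whose lengths depend on that same randomness. We then show that a margin and some dependence on $N$ are both necessary (Theorem~\ref{thm:lower}). Finally, no fixed number of extra channels gives such a guarantee to the WI or Greedy policies, even in the model of \cite{ayik} (Theorem~\ref{thm:wi}).

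\section{System Model}
There are $N_u$ users, and time is divided into frames $t=0,1,\dots$. The source of user $i$ has state $X_i(t)\in\{1,\dots,N\}$, where $N\ge2$. A \emph{pattern} is an arbitrary set of pairs $(i,t)$, called \emph{events}. If $(i,t)$ is an event, then $X_i(t+1)$ is a fresh uniform symbol, drawn independently of everything else. Otherwise $X_i(t+1)=X_i(t)$. The pattern is fixed, or drawn at random, before the system starts.

The base station observes the sources and sets $A_i(t)=1$ if it schedules user $i$, and $A_i(t)=0$ otherwise. The channel of user $i$ is good with probability $p_{s_i}>0$, independently over users and frames. If $A_i(t)=1$ and the channel is good, the receiver's estimate becomes $\widehat X_i(t+1)=X_i(t)$. Otherwise the estimate is unchanged. All estimates are correct at $t=0$. The AoII $\Delta_i(t)$ is the time since the last frame in which $\widehat X_i=X_i$. User $i$ is \emph{wrong} when $\Delta_i(t)>0$.

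We give each pair $(i,t)$ a \emph{label}. It is \emph{quiet} if it is not an event. An event is a \emph{match} if $X_i(t+1)=\widehat X_i(t+1)$, and a \emph{mismatch} otherwise. The AoII evolves as follows:
\begin{itemize}
\item At a match, $\Delta_i(t+1)=0$.
\item At a mismatch, $\Delta_i(t+1)=\Delta_i(t)+1$.
\item At a quiet pair, $\Delta_i(t+1)=0$ if $\Delta_i(t)=0$ or a packet is delivered. Otherwise $\Delta_i(t+1)=\Delta_i(t)+1$.
\end{itemize}
A fresh symbol is independent of $\widehat X_i(t+1)$. Hence, whatever the scheduler does, events are matches independently with probability $1/N$. We may therefore draw the labels first, and at each mismatch draw the new symbol uniformly from the $N-1$ wrong ones.

In the \emph{Markov model}, each pair $(i,t)$ is an event independently with probability $\gamma_i\in(0,1)$. Source $i$ then moves to each other state with probability $p_{t_i}=\gamma_i/N$ and stays with probability $p_{R_i}=1-(N-1)p_{t_i}$. This is the model of \cite{ayik}, with independent sources and $p_{R_i}>p_{t_i}$.

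\subsection{AoII and QAoII Costs}
In each frame, user $i$ is queried with probability $q_i>0$, independently of the past and of the current states. Its QAoII is $\Delta_i(t)$ if it is queried and $0$ otherwise. The expected total QAoII of a policy $\phi$ over $T$ frames is thus
\begin{equation}
J_T(\phi)=\E^\phi\sum_{t=0}^{T-1}\sum_{i=1}^{N_u}q_i\Delta_i(t).
\end{equation}
The AoII cost is the case $q_i=1$. The long-run cost used in \cite{ayik} is $\limsup_T J_T(\phi)/T$.

\subsection{Competitive Optimization}
\begin{definition}[Policies and capacity]
An \emph{online} policy chooses the scheduled set from the observed history and fresh randomness. An \emph{informed} policy also knows the entire pattern. Both may know all parameters. Neither knows future symbols, queries or channel outcomes. A policy has \emph{capacity} $\mu$ if in every frame, given its history, it schedules at most $\mu$ users in expectation.
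\end{definition}

In particular, every policy for $M$ channels has capacity $M$.

\begin{problem}[Scheduling for Arbitrary Change Times]\label{prob}
Given $m\ge1$ and $\varepsilon\in(0,1)$, find an online policy of capacity $m$ whose cost is within a factor of that of every informed policy of capacity $(1-\varepsilon)m$. The factor may depend only on $\varepsilon$ and $N$.
\end{problem}

\section{A Sharing Policy for AoII and QAoII}
Let $w_i(t)=q_i\Delta_i(t)$ and $w(t)=\sum_iw_i(t)$. In each frame, order the wrong users by increasing AoII, breaking ties by user number. Write $j\prec i$ if $j$ comes before $i$.

\begin{definition}[Youngest-Error Sharing]
Fix $m\ge1$ and $\beta\in(0,1]$. The Youngest-Error Sharing (YES) policy schedules each wrong user $i$ with probability
\begin{equation}\label{eq:rates}
a_i(t)=\min\Big\{1,\ \frac{m\,w_i(t)}{\beta\,w(t)},\ m-y_i(t)\Big\},
\end{equation}
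where $y_i(t)=\sum_{j\prec i}a_j(t)$.
\end{definition}

Thus each wrong user asks for a share proportional to its current cost, and the youngest errors are served first. An old error is not forgotten, because its growing cost raises $w(t)$ and shrinks the shares of the others.

Algorithm~\ref{algo} realizes these probabilities by systematic sampling \cite{madow}. Its intervals are disjoint subsets of $[0,m)$ of length at most one. Hence YES has capacity $m$ and never uses more than $\lceil m\rceil$ channels.

\begin{algorithm}
\caption{YES Algorithm for AoII and QAoII}\label{algo}
\begin{algorithmic}[1]
\For{$t=0,1,2,\ldots$}
\State Sort the wrong users by increasing AoII.
\State Compute $y_i$ and $a_i$ in this order from \eqref{eq:rates}.
\State Draw $U$ uniformly from $[0,1)$.
\State Schedule $i$ if $[y_i,y_i+a_i)$ meets $U+\mathbb Z$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
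Let $m\ge1$, $\varepsilon\in(0,1)$ and $\beta=\varepsilon^2/8$. The following hold for all $N_u$, $N$, $T$, $p_{s_i}$ and $q_i$.

(a) For every pattern and every informed policy $\phi$ of capacity $(1-\varepsilon)m$,
\[
J_T(\mathrm{YES})\le 2^{17}\max\{N,24\}\,\varepsilon^{-8}J_T(\phi).
\]

(b) In the Markov model, for every online policy $\phi$ of capacity $(1-\varepsilon)m$,
\[
J_T(\mathrm{YES})\le 2^{21}\varepsilon^{-8}J_T(\phi).
\]
\end{theorem}

Part (a) solves Problem~\ref{prob}. By averaging, it holds for random patterns with any dependence across users and time. There is no additive term, and both bounds pass to long-run costs.

The margin can be supplied in two ways. With $m=M/(1-\varepsilon)$, YES competes with every $M$-channel policy. With $m=M$, YES uses only the $M$ given channels and competes with every $M$-channel policy whose success probabilities are $(1-\varepsilon)p_{s_i}$. Indeed, such a policy is simulated at capacity $(1-\varepsilon)M$ by dropping each transmission with probability $\varepsilon$.

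The proof has the following plan. Some of the cost of YES is charged directly to $\phi$ (Lemma~\ref{lem:paid}). If this part is small, then a typical error waits while YES spends nearly all its capacity on younger errors that $\phi$ has already served (Lemma~\ref{lem:deficit}). But $\phi$ does not have enough capacity to have served so many (Lemma~\ref{lem:capacity}).

\subsection{Coupling the Two Policies}
We run YES and $\phi$ on one probability space. Starred quantities belong to $\phi$ and unstarred ones to YES. The runs use some \emph{shared} variables. Each also has its own independent \emph{private} variables, which include its channel outcomes, queries and random choices.

\emph{Coupling for (a).} The labels are shared. Let $c_i(t)$ and $c_i^*(t)$ indicate a good channel in the two runs, and put $\sigma_i=p_{s_i}$. Call $(i,t)$ \emph{stale} if it is a mismatch.

\emph{Coupling for (b).} Let $\theta_i=(p_{R_i}-p_{t_i})/(1-p_{t_i})$, the probability that a pair is quiet given that it is not a match. The indicators of matches are shared. For each pair, draw three independent Bernoulli$(\theta_i)$ bits, one shared and one private to each run. Both runs read the shared bit if $\Delta_i(t)=0$, and their private bits if $\Delta_i(t)>0$. A pair that is not a match is quiet if the bit read is $1$, and is a mismatch otherwise.

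Given the joint past, the labels of frame $t$ in either run have the law of the Markov model. Both policies are online, so both runs have the correct law. Let $c_i(t)$ and $c_i^*(t)$ indicate that the run's private bit is $1$ and its channel is good. Put $\sigma_i=\theta_ip_{s_i}$, and call no pair stale.

In both couplings, the variables $c_i(t)$ and $c_i^*(t)$ are independent Bernoulli$(\sigma_i)$ and are independent of the shared variables. The AoII recursion gives three properties.
\begin{itemize}
\item[(P1)] If $\Delta_i(t)=1$, then $\Delta_i^*(t)\ge1$.
\item[(P2)] If $\Delta_i(t)$, $\Delta_i(t+1)$ and $\Delta_i^*(t)$ are positive and $A_i^*(t)c_i^*(t)=0$, then $\Delta_i^*(t+1)=\Delta_i^*(t)+1$.
\item[(P3)] If $\Delta_i(t)>0$, $A_i(t)c_i(t)=1$ and $(i,t)$ is not stale, then $\Delta_i(t+1)=0$.
\end{itemize}
For (P1), the pair $(i,t-1)$ is a mismatch in both runs. For (P2), the pair $(i,t)$ is a match in neither.

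Let $\mathcal F_t$ be generated by all shared variables and by the private variables of both runs from frames before $t$. Let $\mathcal G$ be generated by all shared variables and all private variables of YES. The whole AoII trajectory of YES is $\mathcal G$-measurable, and the variables $c^*_i(t)$ are independent of $\mathcal G$. Since the private variables of each frame are fresh,
\begin{align}
\E\big[A_i(t)c_i(t)/\sigma_i\mid\mathcal F_t\big]&=a_i(t),\label{eq:own}\\
\E\Big[\sum_iA_i^*(t)c_i^*(t)/\sigma_i\;\Big|\;\mathcal G\Big]&\le(1-\varepsilon)m.\label{eq:other}
\end{align}

\subsection{Cost Charged to the Competitor}
An \emph{episode} $e$ of user $i$ is a maximal interval of frames in $\{0,\dots,T-1\}$ on which $\Delta_i>0$. Let $F_e$ be its length and $q_e=q_i$. The AoII takes the values $1,\dots,F_e$ on $e$, so
\begin{equation}\label{eq:S}
J_T(\mathrm{YES})\le S:=\E\sum_eq_eF_e^2 .
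\end{equation}
We may assume $S>0$. Put $J^*=J_T(\phi)$ and $K=32/\varepsilon^2$.

\begin{definition}[Late pairs]
A pair $(i,t)$ in an episode is \emph{late} if
(i) $A_i^*(u)c_i^*(u)=1$ for some frame $u<t$ of that episode,
(ii) $\Delta_i(t)\ge K/\sigma_i$, and
(iii) $(i,t)$ is not stale.
\end{definition}

Lateness of $(i,t)$ is $\mathcal F_t$-measurable. Let $P(t)$ be the sum of $w_i(t)$ over the wrong users that are not late in frame $t$, and let $P=\E\sum_{t<T}P(t)$.

\begin{lemma}\label{lem:paid}
$P\le12K^2J^*+\sqrt{2NSJ^*}$. In case (b), the square root can be omitted.
\end{lemma}
\begin{IEEEproof}
If (i) fails, then (P1) and (P2) give $\Delta_i^*(t)\ge\Delta_i(t)$. These pairs contribute at most $J^*$.

Next, take an episode $e$ of user $i$ and put $x_e=\min\{F_e,1/\sigma_i\}\ge1$. Its pairs that fail (ii) have AoII at most $Kx_e$, so they contribute at most $q_eK^2x_e^2$. If $c_i^*=0$ in the first $k-1$ frames of $e$, then (P1) and (P2) give $\Delta_i^*\ge k$ in its $k$th frame. Given $\mathcal G$, this has probability $(1-\sigma_i)^{k-1}$, which is at least $1/\mathrm e$ for $k\le1/\sigma_i$. So the conditional expected cost of $\phi$ for user $i$ during $e$ is at least
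\[
\frac{q_e}{\mathrm e}\sum_{k=1}^{\lfloor x_e\rfloor}k\ \ge\ \frac{q_ex_e^2}{4\mathrm e}.
\]
Episodes of one user are disjoint. Hence the pairs that fail (ii) contribute at most $4\mathrm eK^2J^*\le11K^2J^*$.

Condition (iii) can fail only in case (a). Let $R_e$ count the frames $t\in e$ for which $(i,t-1)$ is a mismatch. The first frame of $e$ is counted, and so is the frame after each stale frame $t<T-1$ of $e$. Thus $e$ has at most $R_e$ stale pairs, and they contribute at most $q_eF_eR_e$.

Every mismatch before frame $T-1$ is counted in exactly one $R_e$, and it makes $\phi$ wrong in the next frame. Hence $\E\sum_eq_eR_e\le J^*$. Also $R_e^2=\sum_{l=1}^{R_e}(2(R_e-l)+1)$. Here $R_e-l$ is at most the number of mismatches of the user that follow the $l$th counted one before the next match. Given that a fixed event is a mismatch, this number has mean at most $N-1$. Summing over the events gives
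\[
\E\sum_eq_eR_e^2\le(2N-1)\,\E\sum_eq_eR_e\le2NJ^*.
\]
By Cauchy--Schwarz, $\E\sum_eq_eF_eR_e\le\sqrt{2NSJ^*}$.
\end{IEEEproof}

\subsection{Capacity Spent on Late Users}
For a wrong user $i$, let $I_i(t)$ be the set of users $j\prec i$ for which $(j,t)$ is late. Define
\[
g_i(t)=\sum_{j\in I_i(t)}a_j(t),\qquad \delta_i(t)=1-\frac{g_i(t)}m\in[0,1].
\]
Thus $\delta_i(t)$ is the fraction of the capacity that does not go to late users ahead of $i$. Let $D=\E\sum_{t<T}\sum_iw_i(t)\delta_i(t)$, where the inner sum is over wrong users.

\begin{lemma}\label{lem:deficit}
$D\le(\beta+1/K)S+2P/\beta$.
\end{lemma}
\begin{IEEEproof}
Fix a frame with $w>0$ and write $m\delta_i=(y_i-g_i)+(m-y_i)$. By \eqref{eq:rates}, the users that are not late receive total probability at most $mP(t)/(\beta w)$. Hence
\[
\sum_iw_i\frac{y_i-g_i}m\le\frac{P(t)}\beta .
\]
For the other part, consider which term attains the minimum in \eqref{eq:rates}. If $a_i=1$ or $a_i=m-y_i$, then $(m-y_i)/m\le a_i$, because $m\ge1$. Otherwise $w_i=\beta wa_i/m$. Since $\sum_ia_i\le m$,
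\begin{align*}
\sum_iw_i\frac{m-y_i}m&\le\beta w+\sum_iw_ia_i\\
&\le\beta w+P(t)+\sum_{i\text{ late}}w_ia_i .
\end{align*}
By \eqref{eq:own}, we may replace $a_i$ by $A_ic_i/\sigma_i$ in the last sum without changing its expectation. By (P3), a nonzero term can then occur only in the last frame of an episode $e$. By (ii), it is at most $q_eF_e^2/K$. Now sum over frames, take expectations, and use \eqref{eq:S} and $\beta\le1$.
\end{IEEEproof}

\begin{lemma}\label{lem:capacity}
$\varepsilon\le\sqrt{2D/S}+\sqrt{2/K}$.
\end{lemma}
\begin{IEEEproof}
Let $\xi_i(t)=\sum_{j\in I_i(t)}A_j(t)c_j(t)/\sigma_j$. By \eqref{eq:own}, $\E[\xi_i(t)\mid\mathcal F_t]=g_i(t)$. For an episode $e$ of user $i$, put
\begin{gather*}
u_e=\sum_{t\in e}\delta_i(t),\qquad \Gamma_e=\sum_{t\in e}\xi_i(t),\\
Z_e=\sum_{t\in e}\big(g_i(t)-\xi_i(t)\big).
\end{gather*}
Then $mF_e=mu_e+Z_e+\Gamma_e$, so
\begin{equation}\label{eq:split}
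mS=\E\sum_eq_eF_e\,(mu_e+Z_e+\Gamma_e).
\end{equation}
We bound the three terms in turn.

\emph{First term.} Since $0\le\delta_i\le1$,
\[
u_e^2\le2\sum_{t\in e}\delta_i(t)\sum_{t'\in e,\,t'\le t}\delta_i(t')\le2\sum_{t\in e}\delta_i(t)\Delta_i(t).
\]
By Cauchy--Schwarz, $\E\sum_eq_eF_eu_e\le\sqrt{2DS}$.

\emph{Second term.} If $I_i(t)$ is empty, then $\xi_i(t)=0$. Otherwise each $j\in I_i(t)$ satisfies $1\le1/\sigma_j\le\Delta_j(t)/K\le\Delta_i(t)/K$. At most $\lceil m\rceil$ users are scheduled, so
\begin{align*}
\E[\xi_i(t)^2\mid\mathcal F_t]&\le\sum_{j\in I_i(t)}\frac{a_j(t)}{\sigma_j}+(\lceil m\rceil-1)m\\
&\le2m^2\Delta_i(t)/K .
\end{align*}
Fix $i$ and a starting frame $t_0$. For $t\ge t_0$, frame $t$ lies in an episode of $i$ that starts at $t_0$ exactly when $\Delta_i(t)=t-t_0+1$. This event is in $\mathcal F_t$. So $Z_e$, taken to be zero if no episode starts at $t_0$, is a sum of martingale differences. Their orthogonality, summed over $i$ and $t_0$, gives
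\[
\E\sum_eq_eZ_e^2\le\frac{2m^2}K\,J_T(\mathrm{YES})\le\frac{2m^2S}K .
\]
Hence $\E\sum_eq_eF_eZ_e\le mS\sqrt{2/K}$. This step needs no independence between $F_e$ and $Z_e$.

\emph{Third term.} Take a nonzero summand $1/\sigma_j$ of $\Gamma_e$, arising in frame $t$. By (P3), frame $t$ ends an episode $e'$ of user $j$. Since $j\prec i$, this episode started no earlier than $e$. By (i), it contains a frame $u<t$ with $A_j^*(u)c_j^*(u)=1$, and so $u\in e$. Different summands end different episodes, so they give different pairs $(j,u)$. Therefore
\[
\Gamma_e\le\sum_{u\in e}\sum_jA_j^*(u)c_j^*(u)/\sigma_j .
\]
The episodes are $\mathcal G$-measurable, so \eqref{eq:other} yields $\E\sum_eq_eF_e\Gamma_e\le(1-\varepsilon)mS$.

Substitute the three bounds in \eqref{eq:split} and divide by $mS$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Since $\sqrt{2/K}=\varepsilon/4$, Lemma~\ref{lem:capacity} gives $D\ge9\varepsilon^2S/32$. Since $\beta+1/K=5\varepsilon^2/32$, Lemma~\ref{lem:deficit} gives $P\ge\varepsilon^4S/128$. By Lemma~\ref{lem:paid},
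\[
2^{-7}\varepsilon^4S\le12\cdot2^{10}\varepsilon^{-4}J^*+\sqrt{2NSJ^*}.
\]
In case (b) the root is absent, so $S\le12\cdot2^{17}\varepsilon^{-8}J^*$. In case (a), one of the two terms on the right is at least $2^{-8}\varepsilon^4S$. Hence $S\le24\cdot2^{17}\varepsilon^{-8}J^*$ or $S\le2^{17}N\varepsilon^{-8}J^*$. The theorem follows from \eqref{eq:S}.
\end{IEEEproof}

\section{Worst-Case Results}
This section shows what no online policy can achieve, and then compares YES with two policies from \cite{ayik}. All instances have $q_i=1$, so the bounds apply to both AoII and QAoII.

\subsection{Results: Limits of Online Scheduling}
\begin{theorem}\label{thm:lower}
Let $p_{s_i}=q_i=1$, and let $\psi$ be an online policy of capacity $m$. In each case below, there are a pattern, a horizon $T$ and an informed single-channel policy $\phi$ with $J_T(\phi)>0$ and $J_T(\psi)\ge\rho\,J_T(\phi)$.

(a) If $k\ge4$ is an integer, $N_u\ge3k^3$ and $1\le m\le1+1/(16k)$, then $\rho=ck$ for an absolute constant $c>0$.

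(b) If $N_u=n\ge2$ and $N\ge n^2$, then $\rho=\frac1{2n}\lfloor n^2/(4m+8)\rfloor$.
\end{theorem}

For $m=1/(1-\varepsilon)$, part (a) gives the ratio $\Omega(\min\{1/\varepsilon,N_u^{1/3}\})$. With no margin it gives $\Omega(N_u^{1/3})$. For fixed $m$, part (b) gives $\Omega(\sqrt N)$, so Theorem~\ref{thm:main}(a) must depend on $N$. The construction in (a) follows a familiar scheme from online scheduling, a burst followed by a stream at full load \cite{bp}.

\begin{IEEEproof}
It suffices to prove each inequality on average over a random pattern.

(a) Put $\alpha=1-1/N$, $L=k^2$ and $T=(k+2)L$. A \emph{batch} of $\lfloor2L/\alpha\rfloor\le4L$ users has events in frame $0$. Each batch user is marked independently with probability $1/2$, and marked users have a second event in frame $L$. From frame $2L$ on, a \emph{stream} of other users has one event each, with $\lfloor j/\alpha\rfloor$ events in its first $j$ frames for $j\le kL$. The stream has at most two events per frame. At most $4L+2kL\le3k^3$ users are needed. Call a user's last event a \emph{job} if it is a mismatch.

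Fix $t\in[2L,T)$. The expected number of jobs before frame $t$ is at least $t-2$. The user of a job stays wrong until it is scheduled in a later frame. The decisions of $\psi$ before frame $L$ are independent of the marks, and they can serve jobs only of unmarked batch users. Thus $\psi$ serves at most $mL/2+m(t-L)$ jobs before frame $t$ in expectation. The expected number of wrong users at $t$ is therefore at least
\[
L/2-2-(m-1)T\ge L/4 .
\]
At most $L/8$ wrong users have AoII at most $L/16$, since their errors come from recent stream events. So frame $t$ has expected cost at least $L^2/128$, and $J_T(\psi)\ge kL^3/128$.

Let $\phi$ serve one job per frame in order of arrival. It can do so because it knows which events are last. Batch users are correct after frame $5L$, so they cost at most $4L(5L)^2$. Let $\nu_t$ be the number of jobs in frame $t$. The number of waiting jobs at the start of frame $t+1$ is
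\[
B_{t+1}=\max_{0\le u\le t}\big(\nu_u+\dots+\nu_t-(t-u)\big).
\]
We have $\E\nu_0=\E\nu_L\le L$. Hence, for $t\ge2L$, each expression in this maximum has mean at most $2$. Writing $\tilde\nu_v=\nu_v-\E\nu_v$, we obtain
\[
B_{t+1}\le2+|\tilde\nu_0|+|\tilde\nu_L|+2\max_{2L\le u<T}\Big|\sum_{v=2L}^u\tilde\nu_v\Big| .
\]
The binomial variables $\nu_0$ and $\nu_L$ have variance at most $L$. The stream terms are independent, with total variance at most $kL$. Doob's inequality gives $\E B_{t+1}^2=O(kL)$. A stream user with an event in frame $t$ costs at most $B_{t+1}^2$. Thus $J_T(\phi)=O(L^3+k^2L^2)=O(L^3)$.

(b) Take $T=n^2$. In each frame, independently, one uniformly chosen user is quiet and all others have events. Let $\phi$ schedule the quiet user. Each user's expected AoII is then at most $\sum_{j\ge1}(1-1/n)^j<n$, so $J_T(\phi)\le n^4$.

Let $z_t$ be the expected number of correct users under $\psi$. A user is correct at $t+1$ only after a match, or if it is quiet and was correct or scheduled at $t$. Hence $z_0=n$ and
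\[
z_{t+1}\le\frac nN+\frac{z_t+m}n\le\frac{z_t+m+1}n .
\]
Summing gives $\sum_{t<T}z_t\le2(m+2)n$. Put $h=\lfloor n^2/(4m+8)\rfloor$. The expected number of pairs with $\Delta_i(t)<h$ is at most $h\sum_{t<T}z_t\le n^3/2$. There are $n^3$ pairs in all, so $J_T(\psi)\ge hn^3/2$.
\end{IEEEproof}

\subsection{Results: Whittle Index and Greedy Policies}
We now return to the Markov model. Consider one user that transmits exactly when its AoII is at least $n\ge1$. Let $\overline\Delta(n)$ and $\overline A(n)$ be its stationary mean AoII and transmission rate. The index of \cite{ayik} is defined by
\[
W(n)=q\,\frac{\overline\Delta(n+1)-\overline\Delta(n)}{\overline A(n)-\overline A(n+1)} .
\]
With $m$ channels, the WI policy schedules the $m$ users of largest index. The Greedy policy (GP) schedules the $m$ users of largest AoII. The tie-breaking rule and the index of a correct user play no role below.

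\begin{lemma}\label{lem:index}
Put $p=p_t$, $s=p_s(p_R-p_t)$ and $r=p+s$. For $n\ge1$,
\[
\frac{qs(n+1/r)}{N^2p}\le W(n)\le\frac{qs(n+1/r)}p .
\]
\end{lemma}
\begin{IEEEproof}
A correct user becomes wrong with probability $f=(N-1)p$. A wrong user becomes correct with probability $p$ if idle and $r$ if scheduled. The stationary law is therefore proportional to the weights $1/f$ at $0$, $(1-p)^{j-1}$ at $1\le j\le n$, and $(1-p)^{n-1}(1-r)^{j-n}$ at $j\ge n$.

Let $Z_n$ be the total weight, $G_n$ its first moment, and $H_n=(1-p)^{n-1}/r$ the weight of $\{j\ge n\}$. Then $\overline\Delta(n)=G_n/Z_n$ and $\overline A(n)=H_n/Z_n$. Summing the geometric series gives
\begin{gather*}
Z_{n+1}-Z_n=sH_n,\qquad H_n-H_{n+1}=pH_n,\\
G_{n+1}-G_n=s(n+1/r)H_n .
\end{gather*}
It follows that
\begin{equation}\label{eq:W}
W(n)=qs\,\frac{n+1/r-\overline\Delta(n)}{p+s\overline A(n)} .
\end{equation}
Since $s\overline A(n)\le1/Z_n\le f$, the denominator lies in $[p,Np]$. The positive states have total weight at most $1/p$, so their probability is at most $1-1/N$. Their conditional mean is at most $n+1/r$. Hence $0\le\overline\Delta(n)\le(1-1/N)(n+1/r)$, and both bounds follow from \eqref{eq:W}.
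\end{IEEEproof}

The factor $1/p$ gives a slow source high priority even when its channel is poor, so it can hold a channel for a long time. The $c\mu/\theta$ rule for queues with abandonment \cite{atar} has the same factor, and is known to perform poorly in some regimes \cite{ata}.

\begin{theorem}\label{thm:wi}
Fix integers $N\ge2$ and $m\ge1$. There is $c(m,N)>0$ such that, for every integer $k\ge m$, some instance of the Markov model with $N_u=2k$ and $q_i=1$ has these properties. With $m$ channels, WI and GP both have long-run cost at least $c(m,N)k^2$. An online single-channel policy has long-run cost $O(k)$.
\end{theorem}
\begin{IEEEproof}
Put $\ell=16k$. Take $k$ \emph{fast} users with $\gamma=1/\ell$ and $p_s=1$. Take $k$ \emph{slow} users with $\gamma=1/(8N^2\ell^2)$ and $p_s=1/\ell$. Recall that $p=\gamma/N$ and $s=p_s(1-\gamma)$. By Lemma~\ref{lem:index}, a fast user with $1\le\Delta\le\ell$ has index at most $N\ell(\ell+1)$. A wrong slow user has $s/r\ge1/2$, so its index is at least $4N\ell^2$, which is larger.

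\emph{Lower bound.} Fix $t\ge2\ell$. Call a slow user \emph{blocking} if, in the $2\ell$ frames before $t$, its channel is always bad and its only event is a mismatch in the first $\ell$ frames. Such a user is wrong in all of the frames $t-\ell,\dots,t$. Slow users are blocking independently, with probability
\[
\pi=\ell\gamma(1-1/N)(1-\gamma)^{2\ell-1}(1-1/\ell)^{2\ell}.
\]
Here $k\pi$ lies between a positive constant depending on $N$ and $1/2$. So at least $m$ users are blocking with probability at least $\binom km\pi^m(1-\pi)^{k}\ge\frac12(k\pi/m)^m$.

Call a fast user \emph{exposed} if it has exactly two events in the $\ell$ frames before $t$: a match in the first quarter and a mismatch in the second. This has probability
\[
\frac{N-1}{16N^2}\Big(1-\frac1\ell\Big)^{\ell-2}\ge\frac1{32\mathrm eN},
\]
independently of which slow users are blocking. From its mismatch until $t$, an exposed user has a smaller index and a smaller AoII than every blocking user. If $m$ users are blocking, neither policy schedules it during this time, so its AoII at $t$ is at least $\ell/2$. Summing over the $k$ fast users gives the lower bound.

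\emph{Upper bound.} In each frame, choose one of the two groups by a fair coin and serve its oldest error, breaking ties by user number. Consider either group, and let $Y(t)$ be its number of wrong users. With $f=(N-1)p$, both groups satisfy $kf\le s/8$.

If $Y(t)\ge1$, the oldest error ends with conditional probability at least $s/2$, independently of the new errors. The conditional mean of $2^{Y(t+1)}$ is then at most
\[
2^{Y(t)}(1-s/4)(1+f)^k\le \mathrm e^{-s/8}2^{Y(t)}.
\]
If $Y(t)=0$, it is at most $\mathrm e^{s/8}$. Hence
\[
\E2^{Y(t+1)}\le \mathrm e^{-s/8}\,\E2^{Y(t)}+\mathrm e^{s/8}-\mathrm e^{-s/8},
\]
and by induction $\E2^{Y(t)}\le1+\mathrm e^{s/8}<3$.

The length of an error that starts at $t+1$ is stochastically at most a sum of $Y(t+1)$ independent geometric variables of mean $2/s$. Its conditional expected cost is thus at most $8Y(t+1)^2/s^2$. Given the past, a particular user starts an error with probability at most $f$. The number of other new errors is conditionally independent of this, and is dominated by a Binomial$(k,f)$ variable $B$. So the errors starting at $t+1$ have expected total cost at most
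\[
\frac{8kf}{s^2}\,\E\big(Y(t)+1+B\big)^2=O(1/s).
\]
This is $O(1)$ for the fast group and $O(\ell)=O(k)$ for the slow group.
\end{IEEEproof}

By Theorem~\ref{thm:main}(b) with $\varepsilon=1/2$, YES has long-run cost $O(k)$ on these instances for every $m\ge2$. For fixed $m\ge2$ and $N$, it therefore beats WI and GP on them by a factor $\Omega(N_u)$ while using the same channels.

\section{Conclusion}
We studied AoII and QAoII on a multi-user link whose sources redraw their states at arbitrary times. Given any fixed capacity margin, a sharing policy with no source or channel statistics is within a constant factor, for fixed $N$, of a scheduler that knows all these times. No online policy has this property without a margin. The Whittle Index and Greedy policies lack it even with any fixed number of extra channels.

Our constants are far too large to predict performance in small networks, and the true dependence on the margin lies between $\varepsilon^{-1}$ and $\varepsilon^{-8}$. The proof also needs the new symbols to be independent across users. Sources whose values are dependent, in addition to their change times, remain to be treated.

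\end{document}
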